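# Slow Control Without Convexity: Almost Sure Selection of a Minimizing Branch under a Generic Tilt. Applications to Hierarchical Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi_0,\dots,\Phi_N$ be subanalytic functions on $\mathbb R^d$ with locally Lipschitz gradients, not necessarily convex. We apply the proximal point or the gradient algorithm, with a small constant step, to the moving objective
$$F(n,x)=\sum_{j=0}^N w_j(n)\Phi_j(x)-\varepsilon(n)\langle c,x\rangle .$$
The weights are bounded and definable (powers and iterated logarithms are allowed), and $\varepsilon>0$ is a slow control: $\varepsilon(n)\to0$ and $\sum\varepsilon(n)=+\infty$. We prove that, for almost every $c$ and almost every initial point, a sequence which remains in a given ball eventually follows a branch of nondegenerate local minimizers of $F(n,\cdot)$ and converges to its limit. No constraint qualification or Morse–Bott property is required. Neither the slowness of $\varepsilon$ nor the genericity of $c$ can be dropped.

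Under the same provisos, one explicit choice of weights, independent of the data, yields a strict local minimizer of a tilted nonconvex criterion over the solutions of a convex hierarchy. It also yields a global solution of a convex hierarchy on positive semidefinite $k\times k$ matrices, when the algorithm is run on a factor with $k+1$ columns.

**Key words.** proximal point method, steepest descent, slow control, hierarchical optimization, nonconvex minimization, saddle point avoidance, o-minimal structure.

**AMS subject classifications.** 37N40, 65K10, 90C26, 90C22, 03C64.

## 1. Introduction

Let $\Phi_0,\dots,\Phi_N$ be real functions on the Euclidean space $\mathbb R^d$, and set $S_0:=\operatorname{argmin}\Phi_0$ and $S_j:=\operatorname{argmin}_{S_{j-1}}\Phi_j$. Hierarchical minimization asks for a point of $S_N$. The intermediate sets are unknown, so one cannot project onto them. Cabot [8] proposed to take one proximal step per iteration on a weighted sum of the criteria, with vanishing weights. For convex data and the sum $\Phi_0+\varepsilon_n\Phi_1$, he proved that bounded sequences approach $S_1$ when the control is *slow*, that is, when $\sum\varepsilon_n=+\infty$. For more levels he used weights $\varepsilon_n^{q_j}$, with exponents fitted to the growth of the functions. The convex theory has since been extended to explicit, inertial and multilevel schemes; see Solodov [20], Attouch–Czarnecki [1], Boţ–Chenchene–Csetnek–Hulett [4] and Shafiei–Kungurtsev–Mareček [19].

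The same iteration is used on nonconvex functions, as a single-loop penalty method or as vanishing weight decay. Does a slow control still make it minimize? Convergence of the iterates would not settle this question. The weighted sum now has saddle points, which move, and whose negative curvature may vanish in the limit. Near a singular point of $S_0$, many branches of saddles and minimizers can merge, and the Hessians along them have eigenvalues of many different orders. A sequence might follow a saddle, or pass from one branch to another for ever.

The available results avoid this situation. Saddle avoidance for a fixed function is due to Lee et al. [17]. The nonautonomous theorem of Muşat–Boumal [18] requires a fixed point and a splitting common to all the iteration maps. Boursier–Pesme–Dragomir [6] describe the effect of a small constant weight decay when $\Phi_0$ has the Morse–Bott property. Generic linear perturbations regularize a fixed semialgebraic problem (Drusvyatskiy–Ioffe–Lewis [15]). This leads to the avoidance theorems of Davis–Drusvyatskiy [12] and Davis–Drusvyatskiy–Jiang [13], in which constraints are handled by projections or proximal maps.

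We consider
$$F(t,x):=\sum_{j=0}^N w_j(t)\Phi_j(x)-\varepsilon(t)\langle c,x\rangle$$
and the two algorithms
$$(\mathcal P)\quad x_{n+1}=x_n-\lambda\nabla F(n+1,x_{n+1}),\qquad\qquad (\mathcal G)\quad x_{n+1}=x_n-\lambda\nabla F(n,x_n).$$
The linear term has two readings. If $\varepsilon=w_N$, it perturbs the last criterion; for $\Phi_N=|\cdot|^2/2$, the vector $c$ is just the center of the Tikhonov regularization. If $\varepsilon=o(w_N)$, it is an extra level of the hierarchy and leaves the original problem unchanged.

Our main result, Theorem 3.1, shows that Cabot's condition $\sum\varepsilon(n)=+\infty$ survives the loss of convexity. Assume smooth subanalytic data, definable weights, a small constant step and a generic $c$. Then every sequence remaining in a given ball is captured by a single branch of critical points, and for almost every initial point this is a branch of strict local minimizers. The sets $S_j$ may be arbitrarily singular. Conversely, every such branch attracts an open set of points, if the algorithm is started late enough.

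The result is asymptotic and gives no rate. Moreover, for general nonconvex data, the limit of a minimizing branch need not be a local hierarchical minimizer (Remark 3.3). We prove that it is a local or global one for several classes of problems, with weights that involve no knowledge of growth exponents. One class consists of semidefinite programs with generic cost in the low-rank form of Burer–Monteiro [7]. There we do not need the smoothness of the constraint set assumed by Boumal–Voroninski–Bandeira [5] and by Cifuentes–Moitra [9].

Section 2 describes the nearly critical points of $F(t,\cdot)$. Section 3 proves the selection theorem and shows that its hypotheses are needed. Section 4 gives the applications to hierarchical minimization.

## 2. General results. Geometry of the nearly critical points

### 2.1. Hypotheses

The word *definable* refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. It contains $\exp$, $\log$ and the globally subanalytic sets, in particular all bounded subanalytic sets. We use the following standard facts [14].

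- A definable function of one variable is eventually monotone and $C^k$.
- Definable sets admit $C^k$ cell decompositions and definable selections, and dimension is additive along fibers.
- The number of connected components in a definable family is bounded.
- The globally subanalytic sets form an o-minimal structure in which every function of one variable grows at most polynomially.

A property holds for *generic* $c$ if it holds outside a nowhere dense definable set. Such a set has Lebesgue measure zero.

We fix an open ball $\Omega\subset\mathbb R^d$ and assume the following throughout.

$(\mathcal H_\Phi)$ Each $\Phi_j:\mathbb R^d\to\mathbb R$ is subanalytic and has a locally Lipschitz gradient.

$(\mathcal H_\varepsilon)$ The functions $w_0,\dots,w_N,\varepsilon$ are bounded and definable on $[0,+\infty)$. Moreover $\varepsilon>0$, $\varepsilon(t)\to0$ and $\sum_n\varepsilon(n)=+\infty$.

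$(\mathcal H_\lambda)$ For all $t$, $\nabla F(t,\cdot)$ is $L$-Lipschitz on $\overline\Omega$, and $0<\kappa:=\lambda L<1$.

Every real analytic function satisfies $(\mathcal H_\Phi)$. An *orbit* is a sequence in $\Omega$ satisfying $(\mathcal P)$ or $(\mathcal G)$, one of the two being fixed. Since $\kappa<1$, an orbit is determined by its first term.

In the proofs of Sections 2 and 3 we multiply all the weights by $\lambda$, so that $\lambda=1$ and $L=\kappa$. The letter $C$ denotes constants independent of time and of the small parameters $\rho,\eta$ used below. The symbol $\nabla$ never acts on $t$.

### 2.2. Two lemmas on definable families

Slowness is used through the following observation: *every definable function $\beta\ge0$ which is integrable near $+\infty$ is $o(\varepsilon)$.* Indeed, $\beta/\varepsilon$ has a limit, and $\varepsilon$ is not integrable. In particular $w_j'=o(\varepsilon)$ and $\varepsilon'=o(\varepsilon)$. Hence $\varepsilon(s)/\varepsilon(t)\to1$ uniformly for $|s-t|\le1$.

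The first lemma rests on the curve selection argument of Kurdyka [16] and Daniilidis–Drusvyatskiy [11].

**Lemma 2.1.** *Let $W(t,x)$ be a definable $C^1$ function on an open set. Let $D$ be a definable subset on which $x$ and $W$ are bounded. There is a definable function $\beta$, integrable near $+\infty$, such that for large $t$*
$$|\partial_tW|\le\beta(t)\,(1+|\nabla W|)\quad\text{on }D.$$

*Proof.* We may assume that the fibers $D_t$ are nonempty for large $t$. Let $\beta(t)\in[0,+\infty]$ be the supremum of $|\partial_tW|/(1+|\nabla W|)$ on $D_t$. Select definably $x(t)\in D_t$ at which this ratio is at least $\min(1,\beta(t)/2)$. The chain rule gives
$$\min(1,\beta(t)/2)\le\Big|\frac d{dt}W(t,x(t))\Big|+|\dot x(t)|.$$
Bounded definable functions have integrable derivatives near $+\infty$. So the left side is integrable, and, being definable, it tends to $0$. ∎

The second lemma says that, at generic parameters, a family is uniformly regular however degenerate its limit may be.

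**Lemma 2.2.** *Let $\varphi(t,a)$ be a definable function, defined for $a$ in a definable open set $O\subset\mathbb R^d$ and for $t$ large, depending on $a$. For generic $c\in O$, there are $T$ and a closed ball $B$ centered at $c$ such that $\varphi$ is $C^3$ near $[T,+\infty)\times B$ and, on this set, the following hold.*

*(a) If $\varphi$ is bounded, so are its derivatives in $a$ of order at most $3$.*

*(b) Suppose that $\varphi(t,a)=\hat\varphi(\theta(t),a)$, with $\hat\varphi$ globally subanalytic and $\theta$ definable. Then either $\varphi\equiv0$, or $\varphi$ never vanishes and $|\nabla\varphi|\le C|\varphi|$.*

*Proof.* Take cell decompositions with $t$ as last coordinate, and consider the uppermost cells above the open cells of $\mathbb R^d$. They show that, on a product $[T,+\infty)\times B$ around a generic $c$, a given definable function is $C^3$ and has constant sign. They also show that a definable property which holds for each $a$ and all large $t$ holds on such a product.

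Fix a coordinate $a_i$. Let $R:=|\partial_i\varphi|$ in case (a), and $R:=|\partial_i\varphi|/|\varphi|$ in case (b) with $\varphi\ne0$. The limit $R_\infty(a):=\lim_{t\to\infty}R(t,a)\in[0,+\infty]$ exists and is definable. If it is generically finite, then it is generically continuous, and the eventual inequality $R\le R_\infty+1$ gives the required bound.

Otherwise $R_\infty=+\infty$ on a segment parallel to the $i$th axis, contained in a ball $B$ as above. Given $K$, for large $t$ we have $R(t,\cdot)\ge K$ on at least half of the segment. The number of components of this set is uniformly bounded. So the inequality holds on a subsegment of length $\delta>0$, with $\delta$ independent of $K$.

In case (a), $\varphi$ varies by at least $K\delta$ on this subsegment, which is impossible for large $K$. Repeating the argument with the derivatives of $\varphi$ proves (a).

In case (b), consider the triples $(K,\theta,a)$ such that $\hat\varphi(\theta,\cdot)$ is $C^1$ and nonzero along the segment of length $\delta$ issued from $a$ in the $i$th direction, with logarithmic derivative of modulus at least $K$. They form a globally subanalytic set with a nonempty fiber over every $K>0$. Take a globally subanalytic selection $(\theta(K),a(K))$. The ratio of the larger to the smaller value of $|\hat\varphi|$ at the two endpoints is at least $e^{K\delta}$. This contradicts polynomial growth. ∎

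### 2.3. Critical sheets

Set $u:=F/\varepsilon$, and let $B_r$ be the closed ball of radius $r$ centered at $0$.

**Proposition 2.3.** *For generic $c$, there exist $r,T>0$, an integer $m\ge0$ and definable $C^3$ maps $X_1,\dots,X_m:[T,+\infty)\times B_r\to\Omega$ such that the points $X_j(t,p)$ are distinct and are all the solutions in $\Omega$ of $\nabla u(t,x)=p$. Set*
$$M_j:=D_pX_j,\qquad G_j(t):=u(t,X_j(t,0)),\qquad E_j(t,p):=u(t,X_j(t,p))-G_j(t).$$

*(a) The $p$-derivatives of $X_j$ up to order $3$ are bounded. The $t$-derivatives of $X_j$, $D_pX_j$ and $D_p^2X_j$ are bounded by an integrable function $\beta(t)=o(\varepsilon(t))$.*

*(b) $M_j$ is symmetric. It has definable $C^3$ eigenvalues $\mu_i$ and orthonormal eigenvectors $e_i$, with*
$$\varepsilon/\kappa\le|\mu_i|\le C,\qquad|\nabla\mu_i|\le C|\mu_i|.$$
*The $e_i$ have bounded $p$-derivatives up to order $3$ and converge uniformly as $t\to+\infty$.*

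*(c) After relabeling, $G_1<\dots<G_m$ and $|X_j-X_k|\le C|G_j-G_k|$.*

*(d) $|E_j|\le C|p|^2$, $\ |\partial_tE_j|\le2|p|\beta$ and $|E_j-E_k|\le C|p|\,|G_j-G_k|$.*

*(e) For $p,q\in B_r$ and $\zeta:=M_j(t,q)(p-q)$,*
$$|X_j(t,p)-X_j(t,q)|\ge\tfrac12|\zeta|,\qquad E_j(t,p)-E_j(t,q)=\Big\langle\frac{p+q}2,\zeta\Big\rangle+O\big((|p|+|q|)^2|\zeta|\big).$$

*Proof.* Put $\theta_i:=w_i/\varepsilon$ and $a:=c+p$. The equation becomes $\sum_i\theta_i(t)\nabla\Phi_i(x)=a$. Its solutions $(t,a,x)$ form a set of dimension $d+1$. Hence the pairs $(t,a)$ with infinitely many solutions form a set of dimension at most $d$. For generic $a$ and large $t$ there are thus finitely many solutions, which we list in lexicographic order. They are globally subanalytic functions of $(\theta(t),a)$. Lemmas 2.2(a) and 2.1 give (a).

Let $g_j:=u(t,X_j)-\langle p,X_j\rangle$. Then $\nabla g_j=-X_j$, so $M_j$ is symmetric. Since $\nabla u$ is $(\kappa/\varepsilon)$-Lipschitz, we have $|\mu_i|\ge\varepsilon/\kappa$. Apply Lemma 2.2(b) to the ordered eigenvalues, and Lemmas 2.2(a) and 2.1 to a definable choice of eigenvectors. This gives (b).

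For $j\ne k$, the function $g_j-g_k$ is also globally subanalytic in $(\theta(t),a)$, and its gradient $X_k-X_j$ is nonzero. By Lemma 2.2(b), it never vanishes and has a bounded logarithmic gradient. It is therefore comparable to its value $G_j-G_k$ at $p=0$, which proves (c). Item (d) then follows from the identity
$$E_j(t,p)=\int_0^1\langle p,X_j(t,p)-X_j(t,sp)\rangle\,ds. \tag{2.1}$$

For (e), set $\delta:=p-q$ and $\phi(s):=M_j(t,q+s\delta)\delta$. By symmetry of $D^3g_j$, the vector $\phi'(s)$ is the $p$-gradient of
$$\langle M_j\delta,\delta\rangle=\sum_i\mu_i\langle e_i,\delta\rangle^2,$$
with $\delta$ held fixed. By (b), $|\phi'|\le C|\delta|\sum_i|\mu_i\langle e_i,\delta\rangle|\le C|\delta||\phi|$. Hence $|\phi(s)-\zeta|\le C|\delta||\zeta|$. The two differences in (e) equal $\int_0^1\phi\,ds$ and $\int_0^1\langle q+s\delta,\phi\rangle\,ds$. Decreasing $r$ if necessary gives (e). ∎

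We call $X_j$ a *sheet*, and $\xi_j(t):=X_j(t,0)$ its *branch*. The branches consist of all the critical points of $F(t,\cdot)$ in $\Omega$, and each has a limit. By the inverse function theorem, $F(t,\cdot)$ is $C^2$ near the sheet, with Hessian $\varepsilon M_j^{-1}$. The signs of the $\mu_i$ are constant. The sheet is called *minimizing* if they are all positive.

## 3. Slow control: selection of a minimizing branch

An orbit *follows* the sheet $j$ if $x_n=X_j(n,p_n)$ for all large $n$, with $p_n\to0$.

**Theorem 3.1.** *Assume $(\mathcal H_\Phi)$, $(\mathcal H_\varepsilon)$ and $(\mathcal H_\lambda)$, and let $c$ be generic. For both $(\mathcal P)$ and $(\mathcal G)$, the following hold.*

*(i) Every orbit follows exactly one sheet. It has finite length and converges to the limit of the corresponding branch.*

*(ii) The initial points of the orbits which follow a nonminimizing sheet form a set of measure zero. For every other orbit, $\nabla F(n,x_n)=o(\varepsilon(n))$ and $\nabla^2F(n,x_n)\succeq C^{-1}\varepsilon(n)I$ for large $n$.*

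*(iii) Given a minimizing sheet and a large enough $n_0$, there is a nonempty open set of points which, taken as $x_{n_0}$, generate orbits following that sheet.*

The proof has a global part and a local part.

### 3.1. Capture by a single sheet

**Proposition 3.2.** *Every orbit follows exactly one sheet.*

One would like to say that each change of sheet lowers the index $j$. But the energy stored in the directions where $|\mu_i|$ is large can far exceed the gaps between the values $G_j$. We show that a passage which does not lower the index must draw on such directions. We then show that this cannot happen at many nested thresholds.

*Proof.* Let $x(t)$ be the piecewise affine interpolation of the orbit, and let $P(t):=\nabla u(t,x(t))$. On $(n,n+1)$ we have $\dot x=-\nabla F(n^*,x_{n^*})$, where $n^*$ is $n$ or $n+1$. Since $\partial_t\nabla F=o(\varepsilon)$ uniformly on $\Omega$,
$$|\varepsilon P+\dot x|\le\kappa|\dot x|+o(\varepsilon).$$
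Fix $\eta>0$. If $t$ is large and $|P(t)|\ge\eta$, the right side is at most $\frac{1+\kappa}2|\dot x|$. With $\sigma:=(1-\kappa)/4$, we obtain
$$|\dot x|\ge\tfrac12\varepsilon|P|,\qquad\langle P,\dot x\rangle\le-\sigma|P||\dot x|. \tag{3.1}$$

Let $W,D$ be as in Lemma 2.1. Consider large noninteger times at which $(t,x(t))\in D$, $|P|\ge\eta$, and $\nabla W$ is a positive multiple of $P$ whose norm exceeds a fixed positive constant. At these times, Lemma 2.1 and (3.1) give
$$\frac d{dt}W(t,x(t))\le-\frac\sigma2|\nabla W||\dot x|. \tag{3.2}$$

*Step 1: $\liminf|P|=0$.* Suppose that $|P(t)|\ge\eta$ for all large $t$. Whenever the set
$$\{x\in\overline\Omega:\ u(t,x)=s,\ |\nabla u(t,x)|\ge\eta\}$$
is nonempty, select definably a point $y(t,s)$ minimizing $|\nabla u|$ on it. For large $t$, finitely many definable $C^1$ curves $s=s_i(t)$ cut the $(t,s)$-plane into open bands of two kinds. On a band of the first kind, $y$ is nowhere defined. On a band of the second kind, $y$ is $C^1$ and each coordinate of $\partial_sy$ has constant sign.

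Apply (3.2) to $W=u-s_i$ on the set where $|W|\le1$. It shows that the curve $(t,u(t,x(t)))$ meets each separating curve at most once for large $t$. So it eventually stays in one band, necessarily of the second kind.

On this band, choose the signs in $\psi:=\sum_i\pm y_i$ so that $\partial_s\psi=\sum_i|\partial_sy_i|$. Since $\langle\nabla u(t,y),\partial_sy\rangle=1$, we have $\partial_s\psi\ge1/|\nabla u(t,y)|$. The function $W:=\psi(t,u(t,x))$ is therefore bounded and satisfies $|\nabla W|\ge1$ along the curve. By (3.1) and (3.2), its derivative along the curve is at most $-\sigma\eta\varepsilon/4$. This contradicts $\int^\infty\varepsilon=+\infty$.

*Step 2: nested excursions.* Suppose now that $\limsup|P|>0$. Choose a small $\rho<\min(r,\limsup|P|)$, and set
$$A:=10^5/\sigma^2,\qquad K:=m2^d+1,\qquad\eta_i:=\rho A^{i-K-1}\quad(1\le i\le K).$$
While $|P|\le r$, we have $x(t)=X_j(t,P(t))$ for a unique $j$, which is locally constant by continuity.

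An *$\eta$-excursion* is an interval $[s,s']$ such that $|P|=\eta$ at both ends, $|P|>\eta$ inside, and $\max|P|>\rho$. It starts on some sheet $j$ and ends on some sheet $k$. We call it *nondescending* if $k\ge j$.

A compact interval contains finitely many $\eta$-excursions, and the sheet does not change between consecutive ones. By Step 1 there are infinitely many $\eta_1$-excursions. So there are arbitrarily late nondescending ones. For the same reason, every nondescending $\eta_i$-excursion with $i<K$ contains a nondescending $\eta_{i+1}$-excursion. We thus obtain arbitrarily late chains $I_1\supset\dots\supset I_K$, where $I_i$ is a nondescending $\eta_i$-excursion.

*Step 3: estimates on one excursion.* Let $[s,s']$ be a member of a late chain, with threshold $\eta$, going from sheet $j$ to sheet $k\ge j$. Put
$$p:=P(s),\quad q:=P(s'),\quad h:=\frac{p+q}2,\quad\ell:=\int_s^{s'}|\dot x|,$$
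$$\Delta:=G_k(s')-G_j(s')\ge0,\qquad\zeta:=M_j(s',q)(p-q).$$
By (3.1), $\int_s^{s'}\varepsilon\le2\ell/\eta$. Since the chain is late, we may assume that
$$\int_s^{s'}\beta\le\sigma\ell/8. \tag{3.3}$$

Along the curve, $W:=u-G_j$ starts at $E_j(s,p)\in[-\frac12,\frac12]$ and ends at $E_k(s',q)+\Delta\ge-\frac12$. By (3.2) it cannot cross any level of $(-1,1)$ upwards. So it stays in $[-\frac12,\frac12]$ and decreases by at least $\sigma\eta\ell/2$. With (3.3) and Proposition 2.3(d),(e), this gives, for small $\rho$,
$$\frac\sigma4\eta\ell+\frac\Delta2\le E_j(s',p)-E_j(s',q)\le\langle h,\zeta\rangle+C\eta^2|\zeta|. \tag{3.4}$$

By (3.3) and Proposition 2.3(c),
$$|X_j(s',p)-x(s)|\le\ell,\qquad|X_j(s',q)-x(s')|\le C\Delta. \tag{3.5}$$
Hence $|\zeta|\le4\ell+2C\Delta$ by Proposition 2.3(e). The right side of (3.4) is at most $2\eta|\zeta|$. For small $\rho$ we deduce successively
$$\Delta\le32\eta\ell,\qquad C\Delta\le\ell/2,\qquad|\zeta|\le5\ell,\qquad\langle h,\zeta\rangle\ge\sigma\eta\ell/8. \tag{3.6}$$

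In terms of the eigenvalues of $M_j(s',q)$, define
$$J:=\{i:\ |\mu_i|\ge\sigma\ell/(32\eta)\}.$$
Let $\Pi$ be the orthogonal projection onto the span of the $e_i(s',q)$, $i\in J$. Since $|h|\le\eta$ and $|p-q|\le2\eta$, we have $|\langle h,(I-\Pi)\zeta\rangle|\le\sigma\eta\ell/16$. Then (3.6) yields
$$|\Pi h|\ge\sigma\eta/80. \tag{3.7}$$

*Step 4: comparison of two excursions.* By the choice of $K$, two members of the chain have the same pair $(j,J)$. Keep the above notation for the outer one, and use tildes for the inner one. Thus $\tilde\eta\ge A\eta$ and $\tilde\ell\le\ell$.

Let $z\in\{\tilde p,\tilde q\}$. By (3.5) and (3.6), both $X_j(\tilde s',z)$ and $X_j(s',q)$ lie within $\ell$ of the arc $x([s,s'])$. By (3.3), $|X_j(s',z)-X_j(\tilde s',z)|\le\ell$. Hence $|X_j(s',z)-X_j(s',q)|\le4\ell$, and Proposition 2.3(e) gives
$$|M_j(s',q)(z-q)|\le8\ell.$$
By the definition of $J$, $|\Pi(z-q)|\le256\eta/\sigma$. Therefore $|\Pi\tilde h|\le257\eta/\sigma$.

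The projections $\Pi$ and $\tilde\Pi$ involve the same sheet and the same indices. By Proposition 2.3(b), $\|\Pi-\tilde\Pi\|\le C\rho+o(1)\le\sigma/160$. Applying (3.7) to the inner excursion, we find
$$\frac{\sigma\tilde\eta}{80}\le\frac{257\eta}\sigma+\frac{\sigma\tilde\eta}{160}.$$
This contradicts $\tilde\eta\ge A\eta$. Hence $P(t)\to0$, and the sheet is eventually constant. ∎

### 3.2. Dynamics inside a sheet

Fix a sheet and drop the index $j$. Set $Y(t,p):=X(t,p)$ for $(\mathcal G)$, and $Y(t,p):=X(t,p)+\varepsilon(t)p$ for $(\mathcal P)$. In both cases $Y(t,\cdot)$ is injective, and $x_n=X(n,p_n)$ satisfies the algorithm if and only if
$$Y(n+1,p_{n+1})=Y(n,p_n)-\varepsilon(n)p_n. \tag{3.8}$$

The matrix $\varepsilon(n)D_pY(n+1,p)^{-1}$ has the eigenvectors $e_i(n+1,p)$. Denote its eigenvalues by $\gamma_i(p)$, omitting $n$. By Proposition 2.3(b) and $\kappa<1$, for large $n$ the number $\gamma_i$ has the sign of $\mu_i$, and
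$$\gamma_i\le1,\qquad\varepsilon(n)/C\le|\gamma_i|\le C,\qquad|\nabla\gamma_i|\le C|\gamma_i|.$$
Set $\Gamma_n:=\operatorname{diag}(\gamma_i(0))$ and $\|z\|_n:=\sum_i|\gamma_i(0)||z_i|$.

In the spirit of Levinson's asymptotic integration [10], we use coordinates attached to the moving eigenvectors:
$$V(t,p):=\frac{Y(t+1,p)-Y(t,p)}{\varepsilon(t)},\qquad Z_t(p):=\big(\langle e_i(t+1,p),\,p+V(t,p)\rangle\big)_{1\le i\le d}.$$
By Proposition 2.3(a), $V(t,\cdot)\to0$ in $C^2(B_r)$ and $\sum_n\varepsilon(n)\sup|V(n,\cdot)|<+\infty$. The maps $Z_t$ are bounded in $C^2(B_r)$. Lemma 2.1, applied to their components and first derivatives, shows that
$$b_n:=\|Z_{n+1}-Z_n\|_{C^1(B_r)}$$
is summable. Let $(f_i)$ be the canonical basis. On a ball of radius $O(\rho)$ and for large $n$, we have $DZ_n\,e_i=f_i+O(\rho)$. So $Z_n$ is uniformly bi-Lipschitz there when $\rho$ is small.

**Lemma 3.3.** *Let $\rho$ be small and $n$ large. For $|p|\le\rho$, equation (3.8) with $p_n=p$ has a unique solution $p^+\in B_r$, which depends continuously on $p$. The vectors $z:=Z_n(p)$ and $z^+:=Z_{n+1}(p^+)$ satisfy*
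$$|z^+-(I-\Gamma_n)z|\le C\rho\|z\|_n+Cb_n. \tag{3.9}$$
*For a second point $|\tilde p|\le\rho$, writing $\delta$ for differences,*
$$|\delta z^+-(I-\Gamma_n)\delta z|\le C\rho\|\delta z\|_n+C(\|\tilde z\|_n+b_n)|\delta z|. \tag{3.10}$$

*Proof.* Put $Q:=p+V(n,p)$, so that $|Q|\le2\rho$. All eigenvectors are taken at time $n+1$. The fields $v_i:=(\gamma_i/\gamma_i(0))e_i$ are uniformly bounded and Lipschitz. On $[0,1]$, solve
$$\pi'=-\sum_i\gamma_i(0)\,y_i\,v_i(\pi),\qquad y_i:=\langle e_i(\pi),Q\rangle,\qquad\pi(0)=p.$$
The solution stays in a ball of radius $C\rho$, and $\frac d{ds}Y(n+1,\pi(s))=-\varepsilon(n)Q$. Hence $p^+=\pi(1)$. Note that $y(0)=z$.

We have $|\pi'|\le C\|y\|_n$ and $|y'|\le C\rho|\pi'|$. Since $\|\cdot\|_n\le C|\cdot|$, Gronwall's lemma gives
$$|\pi'|+\|y\|_n\le C\|z\|_n,\qquad|y-z|\le C\rho\|z\|_n. \tag{3.11}$$

For two solutions, Lipschitz dependence on the data gives $|\delta\pi|+|\delta Q|\le C|\delta z|$. Subtracting the equations for $\pi'$, and those for $y_i'=\langle De_i(\pi)\pi',Q\rangle$, we get
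$$|\delta\pi'|\le C\|\delta y\|_n+C\|\tilde z\|_n|\delta z|,\qquad|\delta y'|\le C\rho|\delta\pi'|+C\|\tilde z\|_n|\delta z|.$$
A second use of Gronwall's lemma yields
$$|\delta y-\delta z|\le C\rho\|\delta z\|_n+C\|\tilde z\|_n|\delta z|. \tag{3.12}$$

Finally,
$$Z_n(p^+)=z-\sum_i\gamma_i(0)\int_0^1y_i\,(DZ_n\,v_i)(\pi)\,ds.$$
The fields $DZ_n\,v_i$ are uniformly Lipschitz and equal $f_i+O(\rho)$ along $\pi$. Insert (3.11) and (3.12) in this formula. Replacing $Z_n$ by $Z_{n+1}$ adds the terms in $b_n$ and gives (3.9) and (3.10). ∎

### 3.3. Proof of Theorem 3.1

Define $\Lambda(z):=\sum_i\operatorname{sgn}(\mu_i)|z_i|$. Since $\gamma_i\le1$, we have the identity
$$\Lambda((I-\Gamma_n)z)=\Lambda(z)-\|z\|_n. \tag{3.13}$$
It treats all the time scales at once, so no spectral gap is needed.

(i) By Proposition 3.2, an orbit follows one sheet, and $z_n:=Z_n(p_n)\to0$. For small $\rho$ and large $n$, (3.9) and (3.13) give
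$$\Lambda(z_{n+1})\le\Lambda(z_n)-\tfrac12\|z_n\|_n+Cb_n. \tag{3.14}$$
Hence $\sum\|z_n\|_n<+\infty$. Since $\varepsilon(n)|p_n|\le C\|z_n\|_n+\varepsilon(n)|V(n,p_n)|$, the steps of the orbit are summable. Moreover $|x_n-\xi_j(n)|\le C|p_n|\to0$.

(ii) Suppose that $\mu_i<0$ for some $i$. For large $n_0$, let $\mathcal S(n_0)$ be the Borel set of values $z_{n_0}$ of those solutions of (3.8) which satisfy
$$|p_n|\le\rho\ \ (n\ge n_0),\qquad p_n\to0,\qquad\sum_{n\ge n_0}(\|z_n\|_n+b_n)\le\rho.$$
By the proof of (i), every orbit following the sheet meets these conditions for some $n_0$.

Take two such solutions. Their difference $d_n:=z_n-\tilde z_n$ tends to $0$. Put $d^*:=\sup_{n\ge n_0}|d_n|$ and $\Sigma:=\sum_{n\ge n_0}\|d_n\|_n$. Using (3.10) and (3.13), sum first the increments of $\Lambda(d_n)$, and then those of $d_n$. This gives
$$\tfrac12\Sigma\le\Lambda(d_{n_0})+C\rho d^*,\qquad d^*\le2\Sigma+C\rho d^*.$$
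For small $\rho$ it follows that $d^*\le8\Lambda(d_{n_0})$.

If $d_{n_0}$ is parallel to $f_i$, then $\Lambda(d_{n_0})\le0$, so $d_{n_0}=0$. Thus $\mathcal S(n_0)$ meets each line parallel to $f_i$ at most once. By Fubini's theorem it has measure zero, and so does the corresponding set of points $x_{n_0}$.

Since $\kappa<1$, along orbits $x_n$ is a Lipschitz function of $x_{n+1}$, for both algorithms. The corresponding points $x_0$ therefore form a null set. Take the union over $n_0$ and over the nonminimizing sheets. The last assertion of (ii) follows from $\nabla F=\varepsilon p$ and $\nabla^2F=\varepsilon M^{-1}$.

(iii) On a minimizing sheet, $\Lambda$ is the $\ell^1$ norm. Let $n_0$ be large and $|p_{n_0}|$ small compared with $\rho$. Then (3.14) and $|p_n|\le|z_n|+|V(n,p_n)|$ show by induction that $|p_n|\le\rho$ for all $n\ge n_0$. This defines an orbit on the sheet, which follows it by (i). The map $X(n_0,\cdot)$ is open near $0$, and the claim follows. ∎

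**Remark 3.1 (slowness is needed).** Take $d=1$, $\Phi_0=0$, $\Phi_1=(x^2-1)^2$ and a summable control $w_1=\varepsilon$. Each step contracts distances at worst by a factor $1-O(\varepsilon(n))$, so distinct orbits have distinct limits. For every $c$, at most three orbits converge to the limit of a branch.

**Remark 3.2 (genericity is needed).** Take $c=0$ and
$$F=\tfrac12y^2(2+\cos z)-\varepsilon(t)y,\qquad\varepsilon(t)=1/(t+t_0).$$
All critical points are nondegenerate and satisfy $z\in\pi\mathbb Z$. Start $(\mathcal G)$ near $(y,z)=(0,1)$, with $t_0$ large. Then $\sum y_n^2\le C(y_0^2+\sum\varepsilon(n)^2)$ is small, so $z_n$ stays near $1$. The orbit approaches no branch, and the Hessian is never positive definite.

**Remark 3.3 (singularities can trap).** Take $F=y^2(x^2+y^2)-\varepsilon(t)(c_1x+c_2y)$, with $c$ near $(0,1)$ and $c_1\ne0$. By homogeneity and the inverse function theorem, there is a minimizing branch of the form $\varepsilon(t)^{1/3}\xi_c$. Its limit $0$ does not locally minimize $-\langle c,\cdot\rangle$ on $S_0=\{y=0\}$. In view of Theorem 3.1(iii), local optimality of the limit requires some structure of the data.

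## 4. Applications to hierarchical minimization

### 4.1. Weights independent of the data

Set $\tau_0(t):=t+t_0$ and $\tau_{j+1}:=\log\tau_j$, with $t_0$ so large that $\tau_N\ge1$. Define
$$w_0:=1,\qquad w_{j+1}:=w_j/\tau_j\quad(0\le j\le N). \tag{4.1}$$
These weights behave like
$$1,\quad\frac1n,\quad\frac1{n\log n},\quad\frac1{n\log n\,\log\log n},\quad\dots$$
None of them is summable. The next lemma plays the role of the conditions $(D_N)$ of [8], and it holds automatically.

Given a closed ball $K$, let $S_j(K)$ be the successive argmin sets starting from $S_{-1}(K):=K$. Let $v_j$ be the corresponding minimal values, and set
$$H_i(t,x):=\sum_{j=0}^i\frac{w_j(t)}{w_i(t)}\,(\Phi_j(x)-v_j).$$

**Lemma 4.1.** *For each $i\le N$ there are $\alpha>0$ and $\nu\ge2$ such that, for large $t$,*
$$H_i(t,x)\ge\alpha\,d(x,S_i(K))^\nu-\tau_i(t)^{-2}\quad\text{on }K.$$
*In particular, if $x(t)\to\bar x$ in $K$ and $\limsup H_i(t,x(t))\le0$, then $\bar x\in S_i(K)$.*

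*Proof.* Write $d_i:=d(\cdot,S_i(K))$. By the Łojasiewicz inequality [3], a continuous nonnegative subanalytic function on a compact subanalytic set dominates a positive multiple of a power of the distance to its zero set. This gives the case $i=0$.

It also gives $\alpha'>0$ and $\nu'\ge2$ such that $\Phi_{i+1}-v_{i+1}-\alpha'd_{i+1}^{\nu'}$ is nonnegative on $S_i(K)$. This function is Lipschitz, so it is at least $-Cd_i$ on $K$. Since $H_{i+1}=\tau_iH_i+\Phi_{i+1}-v_{i+1}$, the induction hypothesis yields
$$H_{i+1}-\alpha'd_{i+1}^{\nu'}\ge\alpha\tau_id_i^\nu-Cd_i-\tau_i^{-1}\ge-C\tau_i^{-1/(\nu-1)}-\tau_i^{-1}.$$
For large $t$, the last expression is at least $-\tau_{i+1}^{-2}$. ∎

A point which belongs to $S_i(K)$ for all large balls $K$ belongs to $S_i$.

**Remark 4.1 (existence of orbits).** Suppose that $\Phi_0$ is coercive, and that $x_0$ and $c$ range over bounded sets. Let $\alpha$ bound $\Phi_0(x_0)$, and let $\Omega$ contain the closed $1$-neighborhood of $\{\Phi_0\le\alpha+3\}$. For the decreasing weights used in this section, shift time so that
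$$\sum_{j\ge1}w_j(0)\max_{\overline\Omega}|\Phi_j|+\varepsilon(0)\max_{\overline\Omega}|\langle c,\cdot\rangle|\le1.$$
Take $\lambda L<1$ and $\lambda|\nabla F|\le1$ on $\overline\Omega$. A step from $\{\Phi_0\le\alpha+3\}$ is then well defined, has length at most $1$, and does not increase $F$ at frozen time. By induction, $F(n,x_n)\le\alpha+2$ and $\Phi_0(x_n)\le\alpha+3$. So all these initial points generate orbits.

### 4.2. A nonconvex criterion over a convex hierarchy

**Theorem 4.2.** *Assume $(\mathcal H_\Phi)$ and $(\mathcal H_\lambda)$, with $N\ge1$ and $\Phi_0,\dots,\Phi_{N-1}$ convex. Use the weights (4.1) and $\varepsilon:=w_N$. For generic $c$ and almost every $x_0$, an orbit converges to a point $\bar x\in S_{N-1}$. This point is a strict local minimizer of $\Psi:=\Phi_N-\langle c,\cdot\rangle$ on $S_{N-1}$, with quadratic growth.*

*Proof.* By Theorem 3.1, it suffices to consider the limit $\bar x$ of the branch $\xi$ of a minimizing sheet $X$. Let $K$ be a closed ball containing $\overline\Omega$ in its interior. Up to a function of $t$, we have $u=\tau_{N-1}H_{N-1}+\Psi$. Hence $\nabla H_{N-1}(t,\xi(t))\to0$. The function $H_{N-1}(t,\cdot)$ is convex and vanishes on $S_{N-1}(K)$, so $\limsup H_{N-1}(t,\xi(t))\le0$. Since $K$ is arbitrary, Lemma 4.1 gives $\bar x\in S_{N-1}$.

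Now fix $K$, and choose $h>0$ such that $\nabla\Psi$ is $(1/h)$-Lipschitz on $K$. The map $p\mapsto X(t,p)+hp$ is the gradient of an $h$-strongly convex function on $B_r$. Its image therefore contains the open ball of radius $hr$ centered at $\xi(t)$.

Let $x=X(t,p)+hp$ be a point of $K$ in this ball. The function $u+|\cdot|^2/(2h)$ is convex on $K$, and $E\ge0$ by (2.1). Hence
$$u(t,x)\ge u(t,X(t,p))+\frac h2|p|^2\ge u(t,\xi(t))+\frac{h\,|x-\xi(t)|^2}{2(C+h)^2}.$$
Take $x\in S_{N-1}$ near $\bar x$. By Lemma 4.1, $\tau_{N-1}H_{N-1}\ge-1/\tau_{N-1}$ on $K$. Letting $t\to+\infty$, we obtain
$$\Psi(x)\ge\Psi(\bar x)+\frac{h\,|x-\bar x|^2}{2(C+h)^2}.\qquad∎$$

### 4.3. Global solution of factorized semidefinite hierarchies

Let $\mathbb S^k$ be the space of symmetric $k\times k$ matrices, and $\mathbb S^k_+$ the positive semidefinite cone. The substitution $Y=UU^\top$ removes the conic constraint, at the price of convexity.

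**Theorem 4.3.** *Let $f_0,\dots,f_N:\mathbb S^k\to\mathbb R$ be convex and satisfy $(\mathcal H_\Phi)$. Set $\Phi_j(U):=f_j(UU^\top)$ for $U\in\mathbb R^{k\times(k+1)}$. Use the weights (4.1) and $\varepsilon:=w_{N+1}$, and assume $(\mathcal H_\lambda)$. For generic $c$ and almost every $U_0$, an orbit converges to a matrix $\bar U$ such that $\bar U\bar U^\top$ is a global hierarchical minimizer of $(f_0,\dots,f_N)$ on $\mathbb S^k_+$.*

*Proof.* Let $U=\xi(t)$ be a minimizing branch. Put
$$f:=\sum_j\frac{w_j}{w_N}f_j,\qquad\Theta:=\nabla f(UU^\top),\qquad s:=\frac\varepsilon{w_N}.$$
Then $s\to0$, and criticality reads $2\Theta U=sc$.

We use the rank deficiency argument of [7]. Choose a unit vector $e$ with $Ue=0$; then $ce=0$. Replacing $U$ by $U+hve^\top$ leaves the linear term unchanged and adds $h^2vv^\top$ to $UU^\top$. Local minimality therefore gives $\Theta\succeq0$. By convexity, for every $Y\in\mathbb S^k_+$,
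$$f(UU^\top)-f(Y)\le\langle\Theta,UU^\top\rangle-\langle\Theta,Y\rangle\le\frac s2\langle c,U\rangle\longrightarrow0.$$
Thus $\limsup H_N(t,\xi(t))\le0$ for every large ball $K$. Lemma 4.1 and Theorem 3.1 conclude the proof. ∎

The functions $f_j$ are not assumed generic, and the tilt leaves no bias in the limit. For example, let $\mathcal A:\mathbb S^k\to\mathbb R^q$ be any linear map, and take $f_0=|\mathcal AY-b|^2$ and $f_1=\operatorname{tr}Y$. Then $w_1\Phi_1$ is a weight decay of order $1/n$. The limit has minimal nuclear norm among the positive semidefinite least squares solutions.

When the cost is generic, far fewer columns suffice.

**Theorem 4.4.** *Let $\mathcal A:\mathbb S^k\to\mathbb R^q$ be linear, let $b\in\mathbb R^q$, and let $l\le k$ satisfy $l(l+1)/2>q$. For $U\in\mathbb R^{k\times l}$, set*
$$F(t,U):=\tfrac12|\mathcal A(UU^\top)-b|^2+(t+t_0)^{-1/2}\langle D,UU^\top\rangle-(t+t_0)^{-1}\langle c,U\rangle,$$
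*and assume $(\mathcal H_\lambda)$. For generic $D\in\mathbb S^k$, generic $c$ and almost every $U_0$, an orbit converges to a matrix $\bar U$ such that $\bar U\bar U^\top$ minimizes $\langle D,\cdot\rangle$ over $\operatorname{argmin}_{Y\succeq0}|\mathcal AY-b|$. In particular, if the program $\min\{\langle D,Y\rangle:\mathcal AY=b,\ Y\succeq0\}$ is feasible, then $\bar U\bar U^\top$ solves it.*

*Proof.* We combine Theorem 3.1 with the dimension count of [2, 5, 9]. The semialgebraic set
$$\operatorname{range}\mathcal A^*+\{\Theta\in\mathbb S^k:\ \operatorname{rank}\Theta\le k-l\}$$
has codimension at least $l(l+1)/2-q>0$. Take $D$ outside its closure. Then there is $\delta>0$ such that every matrix in $D+\operatorname{range}\mathcal A^*$ has at most $l-1$ eigenvalues in $(-\delta,\delta)$.

Let $U=\xi(t)$ be a minimizing branch, and put
$$s:=(t+t_0)^{-1/2},\qquad f(Y):=\frac{|\mathcal AY-b|^2}{2s}+\langle D,Y\rangle,\qquad\Theta:=\nabla f(UU^\top).$$
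Then $\Theta\in D+\operatorname{range}\mathcal A^*$ and $2\Theta U=sc$. Choose a unit vector $e\in\mathbb R^l$ such that $Ue$ is orthogonal to the eigenvectors of $\Theta$ with eigenvalues in $(-\delta,\delta)$. We get $\delta|Ue|\le|\Theta Ue|=O(s)$.

For a unit vector $v$, the second order condition in the direction $V=ve^\top$ reads
$$2\langle\Theta v,v\rangle\ge-s^{-1}|\mathcal A(UV^\top+VU^\top)|^2\ge-Cs.$$
As in the previous proof, it follows that $f(UU^\top)\le f(Y)+o(1)$ for each $Y\succeq0$. Multiplying by $s$ shows that $\bar U\bar U^\top$ minimizes the residual on $\mathbb S^k_+$. If $Y$ also minimizes it, the same inequality gives $\langle D,\bar U\bar U^\top\rangle\le\langle D,Y\rangle$. ∎

**Remark 4.2.** Theorems 4.3 and 4.4 use neither a Slater point nor a dual solution, and $\Theta$ may be unbounded along the branch. We do not know whether they remain true with $c=0$.

## References

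[1] H. Attouch and M.-O. Czarnecki, *Asymptotic behavior of coupled dynamical systems with multiscale aspects*, J. Differential Equations, 248 (2010), pp. 1315–1344.

[2] S. Bhojanapalli, N. Boumal, P. Jain and P. Netrapalli, *Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form*, Proc. COLT, 2018.

[3] E. Bierstone and P. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS, 67 (1988), pp. 5–42.

[4] R. I. Boţ, E. Chenchene, E. R. Csetnek and D. A. Hulett, *Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics*, arXiv:2505.14389.

[5] N. Boumal, V. Voroninski and A. S. Bandeira, *The non-convex Burer–Monteiro approach works on smooth semidefinite programs*, arXiv:1606.04970.

[6] E. Boursier, S. Pesme and R.-A. Dragomir, *A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation*, arXiv:2505.20172.

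[7] S. Burer and R. D. C. Monteiro, *Local minima and convergence in low-rank semidefinite programming*, Math. Program., 103 (2005), pp. 427–444.

[8] A. Cabot, *Proximal point and steepest descent algorithm controlled by a slowly vanishing term. Applications to hierarchical minimization*, Rapport de recherche 2003-06; see also SIAM J. Optim., 15 (2005), pp. 555–572.

[9] D. Cifuentes and A. Moitra, *Polynomial time guarantees for the Burer–Monteiro method*, arXiv:1912.01745.

[10] E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations*, McGraw-Hill, 1955.

[11] A. Daniilidis and D. Drusvyatskiy, *Sweeping by a tame process*, Ann. Inst. Fourier, 67 (2017), pp. 2201–2223.

[12] D. Davis and D. Drusvyatskiy, *Proximal methods avoid active strict saddles of weakly convex functions*, arXiv:1912.07146.

[13] D. Davis, D. Drusvyatskiy and L. Jiang, *Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization*, arXiv:2108.11832.

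[14] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[15] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[16] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

[17] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program., 176 (2019), pp. 311–337.

[18] A.-A. Muşat and N. Boumal, *A non-autonomous center-stable set theorem for saddle avoidance in optimization*, arXiv:2603.02782.

[19] A. Shafiei, V. Kungurtsev and J. Mareček, *Trilevel and multilevel optimization using monotone operator theory*, arXiv:2105.09407.

[20] M. Solodov, *An explicit descent method for bilevel convex optimization*, J. Convex Anal., 14 (2007), pp. 227–237.
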